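# Exact global minimization of zero-norm regularized quadratic functions with sphere and orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the exact minimization of $x^{\mathbb T}Ax+\nu\|x\|_0$ over the unit sphere of $\mathbb R^p$, the penalized form of sparse principal component analysis (PCA). Let $\kappa=\rho/\nu$, where $\rho$ is a given upper bound on the spectral norm of $A$. For every symmetric $A$, we find all global minimizers with $2^{O(\kappa)}p^2$ arithmetic operations and $2^{O(\kappa)}p$ eigenvalue problems of order at most $2\kappa+1$. Enumeration of supports costs $p^{O(\kappa)}$. For $r$ exactly orthogonal components, whose supports may overlap, and rational data of length $L$, we compute a global minimizer in time $(2r)^{O(r(\kappa+1))}p^{r(r+1)/2}L^{O(1)}$. Under the Exponential Time Hypothesis (ETH), both the single-exponential dependence on $\kappa$ for fixed $r$ and the order $r^2$ of the exponent are optimal. In particular, the problem on the sphere is solvable in polynomial time when $\kappa=O(\log p)$, and under ETH this order of growth cannot be increased.

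**Keywords:** zero-norm; sphere constraint; orthogonality constraint; global optimization; fixed-parameter tractability

## 1 Introduction

Let $A$ be a real symmetric $p\times p$ matrix, let $\nu>0$, and let $\|\cdot\|_0$ count the nonzero entries of a vector or matrix. We study the problem

$$\min_{x\in\mathbb R^p}\big\{x^{\mathbb T}Ax+\nu\|x\|_0:\ \|x\|=1\big\}\tag{1}$$

and its version with $r\le p$ components,

$$\min_{X\in\mathbb R^{p\times r}}\big\{\Phi(X):=\mathrm{tr}(X^{\mathbb T}AX)+\nu\|X\|_0:\ X^{\mathbb T}X=I\big\}.\tag{2}$$

When $-A$ is a covariance matrix, these are penalized models of sparse PCA; see [7, 16] for (1). Throughout, $\rho>0$ is a given upper bound on the spectral norm $\|A\|$, and

$$\kappa:=\rho/\nu,\qquad d:=r(r+1)/2 .$$

Wu, Pan and Bi [21] proved that the objective of (1) has the Kurdyka-Łojasiewicz property of exponent $1/2$. They deduced that a proximal gradient method (PGM) converges linearly from every starting point. See [4] for recent work on such exponents on the sphere. The limit of the PGM is guaranteed only to be a critical point, and critical points are plentiful: if all entries of $A$ equal $-1/p$, every nonempty index set supports a strict local minimizer. It is therefore natural to ask what a *global* minimizer costs. Such a point has at most $2\kappa+1$ nonzero entries, so enumeration costs $p^{O(\kappa)}$. This is a polynomial of high degree already for the default value $\kappa=10$ in [21].

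Exact polynomial-time methods for sparse PCA are known when the matrix has fixed rank [1, 8]. Semidefinite relaxations give bounds and certify optimality on favorable instances [5, 6, 7]. For cardinality-constrained components with overlapping supports, hardness and approximation results are given in [9]. The works closest to ours in technique search the graph of large entries of the matrix. Del Pia, Zhou and Zhu [10] treat its connected components separately and incur an additive error. Iakovidis and Pensia [14] explore neighborhoods in it and obtain bicriteria approximations in time quadratic in $p$ for fixed sparsity. If the penalty in (1) is replaced by the constraint $\|x\|_0\le k$, exact optimization is as hard as finding a $k$-clique [18]. To our knowledge, no bound of the form $f(\kappa)p^{O(1)}$ was known for solving (1) exactly.

The main contribution of this work is to determine the order of the complexity of (1) and (2), with no assumption on the symmetric matrix $A$.

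* All global minimizers of (1) are found deterministically with $2^{O(\kappa)}p^2$ operations and $2^{O(\kappa)}p$ eigenvalue problems of order at most $2\kappa+1$ (Theorem 4.1). For fixed $\kappa$ and dense $A$, this is the cost of a constant number of PGM steps.
* For rational data of length $L$, problem (2) is solved exactly in time $(2r)^{O(r(\kappa+1))}p^{d}L^{O(1)}$ (Theorem 4.2).
* Under ETH, there is no $2^{o(\kappa)}L^{O(1)}$ algorithm for any fixed $r$, and there is no $f(r,\kappa)L^{o(r^2)}$ algorithm for (2) (Theorems 5.1 and 5.2).

The upper bounds rest on two ideas. First, the penalty forces the parts of an optimal support to be strongly coupled through $A$, since a weakly coupled part could be deleted at a profit. For (2), the deletion preserves orthogonality thanks to a dimension count of the kind used in rank reduction [20]. Second, a strongly coupled support can be grown one index at a time, by sampling from the squared gradient at a *random* vector. This uses the spectral norm directly and does not threshold the entries of $A$. Randomized greedy selection was used for sparse regression by Elad and Yavneh [11], with a different rule and purpose.

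## 2 Notations and preliminaries

Write $[p]=\{1,\dots,p\}$. For a vector or matrix $X$ with $p$ rows and $T\subseteq[p]$, $X_T$ is obtained by setting the rows outside $T$ to zero, and $X_j$ is the $j$th row. The *support* of $X$ is its set of nonzero rows. An *optimal support* is the support of a global minimizer. We write $A_{SS}$ for a principal submatrix and $\mathbf 1$ for a vector of ones. For an ordering $(j_1,\dots,j_k)$ of a set $S$, we put $T_t=\{j_1,\dots,j_t\}$ and $T_0=\emptyset$. A bound $2^{O(\kappa)}$ means $C2^{C\kappa}$ with $C$ absolute.

The optimal supports of (1) are exactly the nonempty sets that minimize

$$\lambda_{\min}(A_{SS})+\nu|S| .\tag{3}$$

For such a set the smallest eigenvalue is simple, because otherwise it would have an eigenvector with smaller support. Hence an optimal support determines the minimizer of (1) up to sign.

Comparing a global minimizer $X$ of (2) with $r$ columns of the identity matrix gives

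$$\|X\|_0\le r(2\kappa+1).\tag{4}$$

### 2.1 Two elementary estimates

For a polynomial $F$ in $n$ specified variables, $\mathrm{av}(F)$ denotes its mean over the unit sphere of $\mathbb R^n$. The first estimate is classical; see Barvinok [2].

**Lemma 2.1** *Let $F$ be a sum of squares of forms of degree $t$ in $n$ variables. Then $F(v)\le\binom{n+t-1}{t}\mathrm{av}(F)$ whenever $\|v\|\le1$.*

**Proof:** Take a basis $P_1,\dots,P_D$ of the forms of degree $t$ that is orthonormal in $L^2$ of the sphere, where $D=\binom{n+t-1}{t}$. The sum $\sum_iP_i^2$ does not depend on the basis. It is therefore orthogonally invariant and equals $D$ on the sphere. By the Cauchy-Schwarz inequality and homogeneity, $P(v)^2\le D\,\mathrm{av}(P^2)$ for every form $P$ of degree $t$. Summing gives the result. □

**Lemma 2.2** *Let $|S|=k$. For $T\subsetneq S$ and $j\in S\setminus T$, let $w(T,j)\ge0$, and suppose that $s(T):=\sum_{j\in S\setminus T}w(T,j)>0$. Then, with the sum and the minimum taken over all orderings of $S$,*

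$$\sum\ \prod_{t=0}^{k-1}w(T_t,j_{t+1})\ \ge\ \min\ \prod_{t=0}^{k-1}s(T_t).$$

**Proof:** Generate an ordering by adding $j$ to $T$ with probability $w(T,j)/s(T)$. The left side is the expectation of $\prod_ts(T_t)$. □

### 2.2 Model of computation

Operation counts refer to arithmetic operations and comparisons. *Time* refers to bit operations on rational input $(A,\nu,\rho)$ of length $L$. For $A\ne0$, a number $\rho\in[\|A\|,2\|A\|]$ is computable in polynomial time, so the time bounds also hold with $\kappa=\|A\|/\nu$.

We use the following result from [3, Chapters 13 and 14]. Given a rational polynomial of degree at most four in $n$ variables with a compact real zero set, one can decide whether this set is empty. If it is not, one can compute the minimum and a minimizer of a rational quadratic on it, as real algebraic numbers. This takes $2^{O(n)}$ times a polynomial in the input length, and two such minima can be compared within the same bound.

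ETH implies that there is $\delta>0$ such that neither of the following problems can be decided in time $O(2^{\delta v})$ on graphs with $v$ vertices: CLIQUE, and 3-colorability of graphs of maximum degree four. This follows from [15] and the degree reduction in [12].

One statement below uses instead the *minimum-weight clique hypothesis* (see [17]). It asserts that, for fixed $m\ge3$ and $\varepsilon>0$, no $O(v^{m-\varepsilon})$ algorithm finds an $m$-clique of minimum total edge weight when the weights are integers of magnitude $v^{O(m)}$.

## 3 Structure of global minimizers

We begin with one component, where the coupling inequality is simplest.

**Lemma 3.1** *Let $x$ be a global minimizer of (1) with support $S$ of size $k$. If $T\subset S$ and $1\le t:=|T|<k$, then*

$$\|(Ax_T)_{S\setminus T}\|^2\ge\nu^2t^2(k-t)/k .$$

**Proof:** Put $U=S\setminus T$, $\lambda=x^{\mathbb T}Ax$, $a=\|x_T\|^2$, $b=\|x_U\|^2=1-a$ and $c=-x_T^{\mathbb T}Ax_U$. The nonzero part of $x$ is an eigenvector of $A_{SS}$, so $x_T^{\mathbb T}Ax_T=\lambda a+c$. Comparing $x$ with $x_T/\sqrt a$ gives $c\ge\nu(k-t)a$. By symmetry, $c\ge\nu tb$. Moreover, $\|(Ax_T)_U\|^2\ge c^2/b$.

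If $b\ge(k-t)/k$, the result follows from $c^2/b\ge\nu^2t^2b$. Otherwise $a>t/k$, and it follows from $c^2/b\ge\nu^2t(k-t)a$. □

With $m=k-1$, we have $k^m/m!=\prod_{i=1}^m(1+1/i)^i\le e^m$. Hence

$$\prod_{t=1}^{m}\frac{t^2(k-t)}{k}=\frac{(m!)^3}{k^m}\ge\frac{(m!)^2}{e^m}.\tag{5}$$

When $r>1$, deleting rows destroys orthogonality, and reorthogonalizing can create new nonzero entries. We avoid both effects by rescaling $d+1$ groups of rows at once.

**Lemma 3.2** *Let $X$ be a global minimizer of (2), and let its support be partitioned into nonempty sets $W_1,\dots,W_{d+1}$. Put $Q_{ll'}=\mathrm{tr}(X_{W_l}^{\mathbb T}AX_{W_{l'}})$. Then*

$$\nu\min_l|W_l|\le2\sum_{l<l'}|Q_{ll'}| .$$

**Proof:** The $d+1$ symmetric matrices $X_{W_l}^{\mathbb T}X_{W_l}$ are linearly dependent. Choose a relation $\sum_lc_lX_{W_l}^{\mathbb T}X_{W_l}=0$ with all $|c_l|\le1$ and $c_{l_0}=-1$ for some $l_0$. For $s\in[-1,1]$, let

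$$a_l(s)=\sqrt{1+sc_l},\qquad X(s)=\sum_la_l(s)X_{W_l},\qquad\varphi(s)=\mathrm{tr}\big(X(s)^{\mathbb T}AX(s)\big).$$

Then $X(s)^{\mathbb T}X(s)=I$. For $|s|<1$, the matrix $X(s)$ has the same zero pattern as $X$, so $\varphi'(0)=0$. The identity $a_la_{l'}=1+\frac s2(c_l+c_{l'})-\frac12(a_l-a_{l'})^2$ now gives

$$\varphi(1)-\varphi(0)=-\sum_{l<l'}\big(a_l(1)-a_{l'}(1)\big)^2Q_{ll'}\le2\sum_{l<l'}|Q_{ll'}| .$$

On the other hand, $\|X(1)\|_0\le\|X\|_0-|W_{l_0}|$. Optimality of $X$ yields $\varphi(1)-\varphi(0)\ge\nu|W_{l_0}|$. □

**Lemma 3.3** *Let $X$ be a global minimizer of (2) with support $S$ of size $k$. Fix any ordering of $S$, and put $h_t=\|(AX_{T_t})_{S\setminus T_t}\|_F$. For $1\le i\le k-d$, the $(d-1+i)$th smallest of $h_1,\dots,h_{k-1}$ is at least*

$$\frac{\nu i}{4d(d+1)\sqrt r}.$$

**Proof:** Let $0=t_0<t_1<\dots<t_d<t_{d+1}=k$, and put $W_l=T_{t_l}\setminus T_{t_{l-1}}$. Since $X_{W_l}=X_{T_{t_l}}-X_{T_{t_{l-1}}}$ and $\|X\|_F=\sqrt r$, the Cauchy-Schwarz inequality gives

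$$\sum_{l'>l}|Q_{ll'}|\le\sqrt r\,\big\|(AX_{W_l})_{S\setminus T_{t_l}}\big\|_F\le\sqrt r\,(h_{t_l}+h_{t_{l-1}})\qquad(1\le l\le d),$$

where $h_0=0$. By Lemma 3.2,

$$\nu\min_{1\le l\le d+1}(t_l-t_{l-1})\le4d\sqrt r\max_{1\le l\le d}h_{t_l}.\tag{6}$$

For an integer $q\ge1$, let $E_q=\{t\in[k-1]:h_t<\nu q/(4d\sqrt r)\}$. By (6), the set $E_q\cap[q,k-q]$ does not contain $d$ points at mutual distances at least $q$. Scanning it from the left therefore covers it by at most $d-1$ intervals of $q$ consecutive integers. It follows that

$$|E_q|\le(d-1)q+2(q-1)=(d+1)q-2 .$$

For $q=\lceil i/(d+1)\rceil$, the right side is at most $d-2+i$. Hence the $(d-1+i)$th smallest value is at least $\nu q/(4d\sqrt r)$. □

For a feasible $X$ with support $S$ of size $k$, define

$$\sigma(X):=\sum_{\text{orderings of }S}\ \prod_{t=0}^{k-1}\Big(\frac{\|(AX_{T_t})_{j_{t+1}}\|^2}{r\rho^2}+\frac1p\Big).\tag{7}$$

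The next section shows that $S$ is easy to find when $\sigma(X)$ is large.

**Proposition 3.1** *Let $X$ be a global minimizer of (2) whose support has size $k=m+1$.*

*(i) If $r=1$, then $\sigma(X)\ge p^{-1}(m!)^2(e\kappa^2)^{-m}$.*

*(ii) For every $r$, $\sigma(X)\ge p^{-d}\,b_r^{-2k}e^{-2\kappa}$, where $b_r=4d(d+1)r$.*

**Proof:** Apply Lemma 2.2 to (7). For any ordering, with $h_t$ as in Lemma 3.3, we have $s(T_t)\ge h_t^2/(r\rho^2)+1/p$. Part (i) follows from $s(\emptyset)\ge1/p$, Lemma 3.1 and (5).

Part (ii) is immediate if $k\le d$. Otherwise, let $n=k-d$. Use the bound $1/p$ for $t=0$ and for the $d-1$ smallest of $h_1,\dots,h_{k-1}$, and use Lemma 3.3 for the others. This gives

$$\prod_{t=0}^{k-1}s(T_t)\ge p^{-d}\Big(\frac{n!}{b_r^n\kappa^n}\Big)^2\ge p^{-d}b_r^{-2k}e^{-2\kappa},$$

because $\kappa^n/n!\le e^\kappa$. □

## 4 Exact global minimization

### 4.1 Random growth of supports

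Lemma 3.1 suggests extending a partial support $T$ by sampling from the squared entries of $Ax_T$. The minimizer $x$ is unknown, but a Gaussian vector can take its place at a cost that is exponential only in the size of the support.

> **Algorithm 1** Random growth for (1)
>
> **Initialization:** Select $i\in[p]$, set $T=\{i\}$, and draw a standard Gaussian vector $g\in\mathbb R^p$.
>
> **while** $|T|\le2\kappa$ and $(Ag_T)_{[p]\setminus T}\neq0$ **do**
>
> add one index $j\notin T$ to $T$, with probability proportional to $(Ag_T)_j^2$.
>
> **end while**

**Proposition 4.1** *Let $S$ be an optimal support of (1) with $i\in S$ and $|S|=m+1$. Algorithm 1 visits $S$ with probability at least*

$$(m!)^2(4e\kappa^2)^{-m}\ \ge\ e^{-7\kappa}.$$

*Moreover, each index belongs to at most $e^{7\kappa}$ optimal supports.*

**Proof:** By (4), $m\le2\kappa$. Let $F(z)=\sum\prod_{t=1}^m(Az_{T_t})_{j_{t+1}}^2$, where the sum runs over the orderings of $S$ that begin with $i$. This is a sum of squares of forms of degree $m$ in $m+1$ variables.

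At a set $T\subsetneq S$, the algorithm selects $j\notin T$ with probability at least $(Ag_T)_j^2/(\rho^2\|g_S\|^2)$. It therefore visits $S$ with probability at least

$$\rho^{-2m}\,\mathbb E\,F(g_S/\|g_S\|)=\rho^{-2m}\mathrm{av}(F)\ge(4\rho^2)^{-m}F(x).$$

Here $x$ is a minimizer with support $S$, and the inequality is Lemma 2.1. Lemma 2.2, with $w(\emptyset,\cdot)$ the indicator of $i$, together with Lemma 3.1 and (5), gives $F(x)\ge\nu^{2m}(m!)^2e^{-m}$. This proves the first bound.

Different sets of equal size cannot be visited in the same run. So at most $(4e\kappa^2)^m/(m!)^2$ optimal supports of size $m+1$ contain $i$. Both remaining claims follow from

$$\sum_{m\ge0}\frac{(4e\kappa^2)^m}{(m!)^2}\le\Big(\sum_{m\ge0}\frac{(2\sqrt e\,\kappa)^m}{m!}\Big)^2\le e^{7\kappa}.\qquad\square$$

### 4.2 A deterministic method

We now treat all $r$ and remove the randomness. Each partial support carries a polynomial in the unknown matrix, and only the supports whose polynomials have the largest means are retained. For variables $z=(z_0,Z)\in\mathbb R\times\mathbb R^{p\times r}$ and $j\notin T$, let

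$$q_{T,j}(z)=\frac{\|(AZ_T)_j\|^2}{\rho^2}+\frac{z_0^2}{p}.$$

Since $\|A\|\le\rho$,

$$\sum_{j\notin T}q_{T,j}(z)\le z_0^2+\|Z_T\|_F^2=:N_T(z).\tag{8}$$

> **Algorithm 2** Deterministic growth for (2)
>
> **Initialization:** Select integers $k\le p$ and $M\ge1$. Set $\mathcal L_0=\{\emptyset\}$ and $F_\emptyset=1$.
>
> **for** $t=1,\dots,k$ **do**
>
> 1. Call $T$ a *candidate* if it is obtained by adding one index to a member of $\mathcal L_{t-1}$. For each candidate, compute the coefficients of
> $$F_T=\sum_{j\in T:\ T\setminus\{j\}\in\mathcal L_{t-1}}F_{T\setminus\{j\}}\;q_{T\setminus\{j\},\,j}.$$
> 2. Compute $\mathrm{av}(F_T)$ in the $rt+1$ variables $(z_0,Z_T)$. Let $\mathcal L_t$ consist of the $M$ candidates with the largest means, or of all candidates if there are fewer.
>
> **end for**

By induction, $F_T$ is the sum of $\prod_{u=0}^{t-1}q_{T_u,j_{u+1}}$ over those orderings of $T$ whose proper prefixes were all retained. In particular, it is a sum of squares of forms of degree $t$.

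**Lemma 4.1** *Algorithm 2 uses $(2r)^{O(k)}Mp$ operations. For rational data, the coefficients and means have length polynomial in $L$.*

**Proof:** Each $F_T$ has at most $\binom{rk+2k}{2k}=(2r)^{O(k)}$ coefficients, and each stage forms at most $Mp$ products. Equal candidates are merged by radix sorting, and the $M$ largest means are selected in linear time. A monomial with an odd exponent has mean zero, and in $n$ variables

$$\mathrm{av}(z^{2\alpha})=\frac{\prod_i(2\alpha_i-1)!!}{n(n+2)\cdots(n+2|\alpha|-2)}.$$

This gives the operation count. Finally, $F_T$ is a sum of at most $k!$ products of at most $k$ quadratics, whose coefficients have a common denominator of polynomial length. □

**Lemma 4.2** *At each stage, the means $\mathrm{av}(F_T)$ of the candidates sum to at most one.*

**Proof:** Let $z$ be standard Gaussian. Consider a process that starts from $\emptyset$, moves from $T$ to $T\cup\{j\}$ with probability $q_{T,j}(z)/N_T(z)$, and stops with the remaining probability. It is well defined almost surely by (8). Since $N_T$ increases with $T$, the process visits a candidate $T$ of size $t$ with probability at least

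$$\mathbb E\big[F_T(z)/N_T(z)^t\big]=\mathrm{av}(F_T).$$

For different sets of size $t$, these events are disjoint. □

**Proposition 4.2** *Let $X$ be feasible for (2), with support $S$ of size $k$. If $M\sigma(X)\ge(4e(r+1))^k$, then $S\in\mathcal L_k$.*

**Proof:** Let $v=(1/\sqrt2,\,X/\sqrt{2r})$, which is a unit vector. Give each ordering of $S$ the weight $\prod_{t=0}^{k-1}q_{T_t,j_{t+1}}(v)$. By (7), the total weight is $2^{-k}\sigma(X)$.

Suppose that $S\notin\mathcal L_k$. Then every ordering has a first prefix $T$ that was not retained, and this prefix was a candidate. By Lemma 4.2, $\mathrm{av}(F_T)\le1/(M+1)$. With $t=|T|$, Lemma 2.1 gives

$$F_T(v)\le\binom{(r+1)t}{t}\frac1{M+1}\le\frac{(e(r+1))^k}{M+1}.$$

By (8), the weights of all continuations from $T$ to $S$ sum to at most one. So the orderings whose first unretained prefix is $T$ have total weight at most $F_T(v)$. There are at most $2^k$ choices of $T\subseteq S$. Consequently,

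$$2^{-k}\sigma(X)\le\frac{2^k(e(r+1))^k}{M+1},$$

which contradicts the assumption. □

Combining Propositions 3.1 and 4.2 gives the two algorithmic results.

**Theorem 4.1** *There is an absolute constant $C$ such that the following hold for every instance of (1).*

*(i) For each integer $m$ with $1\le m\le\min(2\kappa,p-1)$, a list of at most $(C\kappa/m)^{2m}p$ sets that contains all optimal supports of size $m+1$ can be computed with $(C\kappa/m)^{2m}p^2$ operations.*

*(ii) All global minimizers can be found deterministically with $2^{O(\kappa)}p^2$ operations and $2^{O(\kappa)}p$ symmetric eigenvalue problems of order at most $2\kappa+1$.*

**Proof:** (i) Run Algorithm 2 with $k=m+1$ and $M=\lceil24^kp(3\kappa^2)^m/(m!)^2\rceil$. Propositions 3.1(i) and 4.2 show that the list contains the required supports. The bounds follow from Lemma 4.1, $m!\ge(m/e)^m$ and $\kappa/m\ge1/2$.

(ii) By (4), these lists and the $p$ singletons contain all optimal supports. Moreover, $(C\kappa/m)^{2m}\le e^{2C\kappa/e}$. Evaluate (3) on every listed set, and return the unit eigenvectors for the smallest eigenvalue on the best sets. □

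**Theorem 4.2** *Problem (2) has at most $(2r)^{O(r(\kappa+1))}p^{d}$ optimal supports. For rational data, a global minimizer can be computed exactly and deterministically in time*

$$(2r)^{O(r(\kappa+1))}\,p^{\,r(r+1)/2}\,L^{O(1)}.$$

*In particular, for fixed $r$ the time is polynomial when $\kappa=O(\log p)$.*

**Proof:** Let $\bar k=\lfloor r(2\kappa+1)\rfloor$. For each $k\le\min(\bar k,p)$, run Algorithm 2 with

$$M=\big(12(r+1)b_r^2\big)^k\,9^{\lceil\kappa\rceil}p^d .$$

By (4) and Propositions 3.1(ii) and 4.2, every optimal support is listed. Since $b_r\le8r^5$, the lists have the stated total size, and Lemma 4.1 bounds their cost.

For each listed $S$, enumerate the sets $J\subseteq S\times[r]$ with $|J|\le\bar k$. There are at most $(er)^{\bar k}$ of them. For each $J$, minimize $\mathrm{tr}(X^{\mathbb T}AX)+\nu|J|$ over the matrices that vanish outside $J$ and satisfy $\|X^{\mathbb T}X-I\|_F^2=0$. By Section 2.2, this takes time $2^{O(\bar k)}L^{O(1)}$.

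Each value obtained is at least $\Phi$ at the corresponding minimizer. By (4), the set of nonzero positions of a global minimizer is among the sets $J$. Hence the best of these subproblems yields a global minimizer of (2). □

## 5 Optimality of the bounds

All lower bounds in this section hold even for the task of finding one optimal support.

### 5.1 Dependence on $\kappa$

**Lemma 5.1** *Let $1\le m\le v$, and let $W$ be a symmetric integer $v\times v$ matrix with zero diagonal. Put $\beta=1+\sum_{i,j}|W_{ij}|$, $\zeta=1/(20m\beta^2)$, $\nu=1$ and*

$$A=\begin{pmatrix}0&-2\sqrt m\,\mathbf 1^{\mathbb T}\\-2\sqrt m\,\mathbf 1&\zeta W\end{pmatrix},$$

*with rows indexed by $0,\dots,v$. Then $\|A\|\le2\sqrt{mv}+1$. Every optimal support of (1) has the form $\{0\}\cup J$, where $J$ minimizes $W(J):=\sum_{i<j,\ i,j\in J}W_{ij}$ among the $m$-subsets of $[v]$. If $W=0$, all $\binom vm$ sets of this form are optimal.*

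**Proof:** First let $W=0$. A set consisting of $0$ and $i$ other indices gives (3) the value

$$-2\sqrt{mi}+i+1=(\sqrt i-\sqrt m)^2+1-m .$$

A set without $0$ has value at least $1$. Thus the sets with $i=m$ are optimal, and all others are worse by at least $(\sqrt{m+1}-\sqrt m)^2\ge1/(8m)$.

The perturbation $\zeta W$ has norm at most $\epsilon:=\zeta\beta\le1/(20m)$. So for general $W$, an optimal support still has the form $S=\{0\}\cup J$ with $|J|=m$. On $S$, the unperturbed matrix has smallest eigenvalue $-2m$, with eigenvector $x=(1/\sqrt2,\mathbf 1/\sqrt{2m})$, and its other eigenvalues are nonnegative. If a unit vector $y$ has a component of length $s$ orthogonal to $x$, then

$$y^{\mathbb T}A_{SS}y\ge x^{\mathbb T}A_{SS}x+(2m-2\epsilon)s^2-2\epsilon s\ge x^{\mathbb T}A_{SS}x-\epsilon^2 .$$

Therefore $\lambda_{\min}(A_{SS})$ lies between $-2m+\zeta W(J)/m-\epsilon^2$ and $-2m+\zeta W(J)/m$. Since $\epsilon^2<\zeta/m$ and $W(J)$ is an integer, $J$ must minimize $W(J)$. The norm bound is immediate. □

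Taking $W=0$ and $v=2m$ shows that the number of optimal supports can be exponential in $\kappa$, as Proposition 4.1 allows. Part (iii) below shows that the factor $2$ in the exponent of Theorem 4.1(i) is optimal under the weighted clique hypothesis. That hypothesis was applied to sparse regression in [13].

**Theorem 5.1** *(i) Under ETH, for every fixed $r$, problem (2) cannot be solved in time $2^{o(\kappa)}L^{O(1)}$.*

*(ii) Under ETH, if $g(p)/\log p\to\infty$, then the instances of (1) with $\kappa\le g(p)$ cannot be solved in polynomial time.*

*(iii) Under the minimum-weight clique hypothesis, there are no $\varepsilon>0$ and function $f$ such that (1) can be solved in time $f(k)\kappa^{(2-\varepsilon)k}L^{O(1)}$ on the instances with $\kappa\ge1$ whose optimal supports have a given size $k$.*

**Proof:** (i) Consider an instance of CLIQUE with $v$ vertices and target size $m$. By adding $O(\sqrt v)$ universal vertices, we may assume that $m$ is a perfect square. Apply Lemma 5.1 with $-W$ the adjacency matrix. The data are rational, $L$ is polynomial in $v$, and we can take $\kappa=\rho=2v+1$. An optimal support decides the instance. This proves the case $r=1$.

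For $r>1$, use the matrix $\mathrm{diag}(-4\rho I_{r-1},A)$, whose norm is $4\rho$. Let $\mu\le\rho+1$ be the optimal value of (1). The new optimal value is at most $(1-4\rho)(r-1)+\mu$.

If one of the first $r-1$ rows of a feasible $X$ vanishes, then $\Phi(X)\ge-4\rho(r-2)-2\rho+r$, so $X$ is not optimal. Otherwise, let $S$ be the rest of its support. The range of $X$ contains a unit vector supported in $S$. Extending this vector to an orthonormal basis of the range gives

$$\Phi(X)\ge(1-4\rho)(r-1)+\lambda_{\min}(A_{SS})+|S| .$$

Hence, for an optimal $X$, the set $S$ minimizes (3), and it decides the instance.

(ii) Fix $\varepsilon>0$, and pad $A$ with zero rows and columns to order $p=2^{\lceil\varepsilon v\rceil}$. The optimal supports do not change, and $\kappa=2v+1\le g(p)$ for large $v$. A polynomial algorithm would decide CLIQUE in time $2^{O(\varepsilon v)}$. For small $\varepsilon$, this contradicts ETH.

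(iii) Apply Lemma 5.1 to the edge weights, giving missing edges a sufficiently large weight. Let $m$ be a fixed perfect square and $k=m+1$. Then $\kappa=O(\sqrt v)$ and $L=O(v^3)$, with constants depending on $m$. The running time would be $O(v^{(1-\varepsilon/2)(m+1)+C})$ with $C$ independent of $m$. This is $O(v^{m-1})$ for large $m$. □

### 5.2 Dependence on $r$

We construct instances in which each pair of columns needs its own separate block of rows in order to be orthogonal.

Let $r\ge2$ and $\ell=r(r-1)/2$. Number the pairs $\{i,j\}\subseteq[r]$ by $\alpha=1,\dots,\ell$, and identify each pair with its number. Put

$$N=4^{\ell+1},\qquad H=2\sum_{\alpha=1}^{\ell}4^\alpha,\qquad K=r(N+r-1)+H,$$

$$\omega=\frac1{8(K+1)},\qquad\delta_\alpha=\omega^{\ell-\alpha+1},\qquad\eta_\alpha=\frac{\omega}{\delta_\alpha^2}.$$

Define $V\in\mathbb R^{(rN+\ell)\times r}$ as follows. For each $i\in[r]$, it has $N$ rows whose only nonzero entry is $N^{-1/2}$ in column $i$. For each pair $\alpha=\{i,j\}$ with $i<j$, it has one row whose only nonzero entries are $\delta_\alpha$ in column $i$ and $-\delta_\alpha$ in column $j$. Let $\Pi$ be the orthogonal projector onto the range of $V$, and let $u_\alpha=2^{-\alpha}\mathbf 1\in\mathbb R^{4^\alpha}$.

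For positive integers $\Lambda$ and $n$, let $A_{\Lambda,n}$ be the block diagonal matrix with

* one *main block* $\Lambda(I-\Pi)$, and
* for each $\alpha$, $n$ *copies of type $\alpha$*, each equal to $\Lambda(I-u_\alpha u_\alpha^{\mathbb T})+\eta_\alpha I$.

This matrix is rational and positive semidefinite. Its order is $p=rN+\ell+nH/2$, and its norm is at most $\Lambda+\eta_1$. Let $\Phi_{\Lambda,n}$ be the objective of (2) for this matrix and $\nu=1$.

Call a feasible $X$ *regular* if the following holds after permuting columns, changing signs of columns, and changing signs on whole copies. For each $\alpha=\{i,j\}$, the matrix $X$ vanishes on all but one copy of type $\alpha$. On this *selected* copy it is positive in columns $i$ and $j$ and zero in the other columns.

**Proposition 5.1** *There is an integer $\Lambda$, depending only on $r$, such that for every $n$ the minimum of $\Phi_{\Lambda,n}$ is at most $K+\frac14$, and every feasible $X$ with $\Phi_{\Lambda,n}(X)\le K+\frac34$ is regular.*

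The proof is in Appendix A. A minimizer thus makes $\ell$ separate choices among $n$ copies, and a small perturbation of the matrix makes these choices interact. The distribution of a graph over a grid in the next proof follows the embedding method of Marx [19].

**Theorem 5.2** *For each $r\ge2$ there is a constant $\kappa_r$ with the following properties.*

*(i) For infinitely many $p$, some instance of (2) with $\kappa\le\kappa_r$ has at least $c_r\,p^{r(r-1)/2}$ optimal supports, where $c_r>0$ depends only on $r$.*

*(ii) Under ETH, there is $c>0$ independent of $r$ such that, for every sufficiently large $r$, the instances of (2) with $\kappa\le\kappa_r$ cannot be solved in time $O(L^{cr^2})$.*

**Proof:** Fix $\Lambda$ from Proposition 5.1, and let $\kappa_r=\Lambda+\eta_1+1$.

(i) A minimizer of $\Phi_{\Lambda,n}$ is regular. Permuting the copies of each type produces $n^\ell$ different optimal supports.

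(ii) Let $G$ be a graph of maximum degree four with $v$ vertices, where $v$ is large, and orient its edges arbitrarily. Put $s=\lfloor r/2\rfloor$. Identify each *cell* $(a,b)\in[s]^2$ with the type $\{a,s+b\}$. Call two distinct types *adjacent* if they share an index. Distinct cells in one row or one column are adjacent.

Give each vertex $w$ a home cell $(a(w),b(w))$, and put $w$ in the *bag* of that cell. For each edge $(w,w')$, also put both endpoints in the bag of the cell $(a(w),b(w'))$. By Lemma B.1 in Appendix B, the homes can be chosen so that every bag has at most $6v/s^2$ vertices. Types that are not cells receive empty bags.

If some bag induces a graph that is not 3-colorable, then neither is $G$. Otherwise, let $n=3^{\lfloor6v/s^2\rfloor}$. Label the $n$ copies of each type by the proper 3-colorings of its bag, using every such coloring at least once. Call two copies of adjacent types *compatible* if their labels agree on their common vertices. Call a choice of one copy of each type *consistent* if every two chosen copies of adjacent types are compatible.

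A proper coloring of $G$ gives a consistent choice. Conversely, given a consistent choice, color each vertex as in its home cell. The cell of an edge is equal or adjacent to the home of each endpoint, so this coloring is proper.

Let $\zeta=1/(4rp)$. Let $E$ be the symmetric matrix with entry $-\zeta$ between the first coordinates of every two compatible copies, and zero elsewhere. Consider (2) with $A=A_{\Lambda,n}+E$ and $\nu=1$. Since $\|E\|\le p\zeta$, we have $\|A\|\le\kappa_r$, and $|\mathrm{tr}(X^{\mathbb T}EX)|\le\frac14$ for every feasible $X$. A global minimizer $X$ therefore satisfies $\Phi_{\Lambda,n}(X)\le K+\frac34$ and is regular.

Let $y_\alpha\in\mathbb R^r$ be the first row of $X$ on its selected copy of type $\alpha$. For adjacent types $\alpha$ and $\gamma$, the vectors $y_\alpha$ and $y_\gamma$ have exactly one nonzero position in common, so $\langle y_\alpha,y_\gamma\rangle\ne0$. Moreover,

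$$\mathrm{tr}(X^{\mathbb T}EX)=-2\zeta\sum\langle y_\alpha,y_\gamma\rangle,\tag{9}$$

where the sum runs over the adjacent $\alpha<\gamma$ whose selected copies are compatible.

Suppose that $G$ is 3-colorable. Move the selected blocks of $X$ to a consistent choice of copies. By regularity, their signs can be changed so that all inner products for adjacent types become positive. These operations preserve feasibility and $\Phi_{\Lambda,n}$. They replace (9) by

$$-2\zeta\sum_{\alpha<\gamma\ \text{adjacent}}|\langle y_\alpha,y_\gamma\rangle| ,$$

which is strictly smaller unless the choice made by $X$ was consistent. Thus $G$ is 3-colorable if and only if the support of $X$ makes a consistent choice.

For fixed $r$, we have $p=O(n)$ and $L=O(p^3)$. Since $s\ge r/3$, it follows that $L=O(2^{258v/r^2})$, and the instance is built in time $2^{258v/r^2}v^{O(1)}$. Take $c=\delta/300$, with $\delta$ from Section 2.2. For large $r$, an $O(L^{cr^2})$ algorithm would decide 3-colorability in time $O(2^{\delta v})$, contradicting ETH. □

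## 6 Conclusions

We have shown that zero-norm regularized quadratic optimization on the sphere can be solved globally at a cost that is single-exponential in $\kappa$ and quadratic in the dimension. With $r$ orthogonal components, the problem remains polynomial for fixed $r$ and $\kappa$, and under ETH the degree must grow like $r^2$. Unconditionally, for $r\ge2$ and every sufficiently large fixed bound on $\kappa$, the largest number of optimal supports grows with an exponent of $p$ between $r(r-1)/2$ and $r(r+1)/2$. The exact exponent remains open. The constants in our algorithms are large, and we make no claim about their practical performance.

## References

[1] M. Asteris, D. S. Papailiopoulos and G. N. Karystinos, *The sparse principal component of a constant-rank matrix*, IEEE Transactions on Information Theory, 60(2014): 2281-2290.

[2] A. Barvinok, *Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits*, Foundations of Computational Mathematics, 2(2002): 393-412.

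[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd edition, Springer, 2006.

[4] Y. Chen, S. Pan and A. Qi, *Explicit KL exponents for PLQ functions on the sphere*, arXiv:2611.32392.

[5] D. Cifuentes and Z. Li, *Solving sparsity constrained PCA, regression, and QCQP via the spartrahedron*, arXiv:2603.18215.

[6] R. Cory-Wright and J. Pauphilet, *Sparse PCA with multiple components*, arXiv:2209.14790.

[7] A. d'Aspremont, F. Bach and L. El Ghaoui, *Optimal solutions for sparse principal component analysis*, Journal of Machine Learning Research, 9(2008): 1269-1294.

[8] A. Del Pia, *Sparse PCA on fixed-rank matrices*, Mathematical Programming, 198(2023): 139-157.

[9] A. Del Pia and D. Zhou, *Sparse PCA with overlapping supports: NP-hardness and an FPTAS*, arXiv:2611.15810.

[10] A. Del Pia, D. Zhou and Y. Zhu, *Efficient sparse PCA via block-diagonalization*, arXiv:2410.14092.

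[11] M. Elad and I. Yavneh, *A plurality of sparse representations is better than the sparsest one alone*, IEEE Transactions on Information Theory, 55(2009): 4701-4714.

[12] M. R. Garey, D. S. Johnson and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science, 1(1976): 237-267.

[13] A. Gupte and V. Vaikuntanathan, *The fine-grained hardness of sparse linear regression*, arXiv:2106.03131.

[14] G. Iakovidis and A. Pensia, *Fast algorithms for sparse PCA and robust sparse estimation*, arXiv:2609.09701.

[15] R. Impagliazzo, R. Paturi and F. Zane, *Which problems have strongly exponential complexity?*, Journal of Computer and System Sciences, 63(2001): 512-530.

[16] M. Journée, Y. Nesterov, P. Richtárik and R. Sepulchre, *Generalized power method for sparse principal component analysis*, Journal of Machine Learning Research, 11(2010): 517-553.

[17] A. Lincoln, V. Vassilevska Williams and R. Williams, *Tight hardness for shortest cycles and paths in sparse graphs*, in Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms, 2018.

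[18] M. Magdon-Ismail, *NP-hardness and inapproximability of sparse PCA*, Information Processing Letters, 126(2017): 35-38.

[19] D. Marx, *Can you beat treewidth?*, Theory of Computing, 6(2010): 85-112.

[20] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Mathematics of Operations Research, 23(1998): 339-358.

[21] Y. Wu, S. Pan and S. Bi, *A globally and linearly convergent PGM for zero-norm regularized quadratic optimization with sphere constraint*, arXiv:1811.04371, version of November 2018.

## Appendix A

**Proof of Proposition 5.1:** The matrix $\Gamma=V^{\mathbb T}V$ satisfies $\Gamma_{ij}=-\delta_\alpha^2$ for $\alpha=\{i,j\}$, and $\Gamma_{ii}=1+\sum_{\alpha\ni i}\delta_\alpha^2\le2$.

**Step 1: a feasible point.** Let $c_i=(1+2\sum_{\alpha\ni i}\delta_\alpha^2)^{-1/2}$. Put $V\mathrm{diag}(c)$ on the main block. On one copy of each type $\alpha=\{i,j\}$, put $c_i\delta_\alpha u_\alpha$ in column $i$ and $c_j\delta_\alpha u_\alpha$ in column $j$. Set all other entries to zero. The columns are orthonormal, and there are $K$ nonzero entries. For every $\Lambda$, the quadratic term is at most $2\sum_\alpha\eta_\alpha\delta_\alpha^2=2\ell\omega\le\frac14$.

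**Step 2: passage to a limit.** Suppose that no $\Lambda$ has the second property. Then for each $\Lambda$ there are $n$ and a feasible, nonregular $X^\Lambda$ with $\Phi_{\Lambda,n}(X^\Lambda)\le K+\frac34$. Since $A_{\Lambda,n}\succeq0$, we have $\|X^\Lambda\|_0\le K$. So at most $K$ copies are used. After renumbering copies and adding or deleting unused ones, we may assume that $n=K$.

Along a subsequence with $\Lambda\to\infty$, the matrices $X^\Lambda$ converge to a feasible $X$ with $\|X\|_0\le K$. The quadratic terms stay bounded. Hence $X$ equals $VC$ on the main block for some $C\in\mathbb R^{r\times r}$, and on each copy of type $\alpha$ it equals $u_\alpha z^{\mathbb T}$ for some $z\in\mathbb R^r$ depending on the copy. With sums taken over all copies,

$$C^{\mathbb T}\Gamma C+\sum zz^{\mathbb T}=I,\qquad\sum\eta_\alpha\|z\|^2\le K+1.\tag{10}$$

**Step 3: the main block.** Since $\eta_\alpha\ge1/\omega$, we have $\sum\|z\|^2\le\frac18$. Thus $C^{\mathbb T}\Gamma C\succeq\frac78I$, and $C$ is invertible. Each nonzero entry of $C$ produces $N$ nonzero entries of $VC$. Also, $K<(r+1)N$, because $2\ell+H<4^{\ell+1}$. Therefore $C$ has exactly $r$ nonzero entries.

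After permuting the columns of $X$ and changing their signs, $C=\mathrm{diag}(c_1,\dots,c_r)$ with $c_i>0$. From $c_i^2\Gamma_{ii}\ge\frac78$ we get $c_i\ge\frac12$. The main block has exactly $r(N+r-1)$ nonzero entries, so the copies have at most $H$ in total.

**Step 4: the copies.** Fix $\alpha=\{i,j\}$. By (10),

$$\sum z_iz_j=c_ic_j\delta_\alpha^2\ge\delta_\alpha^2/4 .$$

For $\gamma<\alpha$ we have $\eta_\gamma\ge1/(\omega\delta_\alpha^2)$. The copies of types less than $\alpha$ therefore contribute at most $(K+1)\omega\delta_\alpha^2=\delta_\alpha^2/8$ to this sum. Hence some copy of type at least $\alpha$ has $z_iz_j>0$.

We show by downward induction that exactly one copy of type $\alpha$ is used, and that it is used only by columns $i$ and $j$. Assume this for all larger types. None of their copies is used by both $i$ and $j$, so the copy with $z_iz_j>0$ has type $\alpha$. The larger types account for $2\sum_{\gamma>\alpha}4^\gamma$ nonzero entries. This leaves at most

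$$2\sum_{\gamma\le\alpha}4^\gamma<3\cdot4^\alpha$$

for type $\alpha$. Each nonzero coordinate of a vector $z$ of this type produces $4^\alpha$ nonzero entries. So the two coordinates just found are the only ones, and the induction is complete.

It follows that $X$ is regular and $\|X\|_0=K$. For large $\Lambda$ in the subsequence, $X^\Lambda$ has the same sign as $X$ at these $K$ positions, and it has no other nonzero entries. Regularity of a feasible matrix depends only on its sign pattern, so $X^\Lambda$ is regular. This is a contradiction. □

## Appendix B

**Lemma B.1** *Fix $s\ge1$. For a graph of maximum degree four with a sufficiently large number $v$ of vertices, the home cells in the proof of Theorem 5.2 can be chosen deterministically in polynomial time so that every bag has at most $6v/s^2$ vertices.*

**Proof:** Define the load of a cell as the number of vertices whose home it is, plus twice the number of edges assigned to it. The load bounds the size of the bag.

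Choose all $a(w)$ and $b(w)$ independently and uniformly from $[s]$. The cell of each vertex and of each edge is then uniform. There are at most $2v$ edges, so each load has mean at most $5v/s^2$. A load is a sum of $O(v)$ bounded variables, each independent of all but $O(1)$ of the others. Hence the sum over all cells of the squared deviations from the mean has expectation $O(v)$.

Each term in the expansion of this sum depends on at most four vertices, so its conditional expectations are computable in polynomial time. Fix the homes one at a time without increasing the conditional expectation. Every load is then at most $5v/s^2+O(\sqrt v)$, which is at most $6v/s^2$ for large $v$. □
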